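# Short Proofs of Stationarity and Finite Termination for Convergent Runs of a Two-Phase Augmented Lagrangian Filter Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main convergence and termination theorems for the augmented Lagrangian filter method of Friedlander and Leyffer on feasible, possibly nonconvex, quadratic programs. If the primal iterates of the first-order method converge, a single inequality shows that their limit is feasible and stationary. A rank condition is needed only for convergence of the multipliers. If the iterates of the full method converge to a strictly complementary KKT pair, a single directional derivative shows that the active set is identified. Here the first phase is assumed to end with a gradient-projection step that keeps the bounds active at its Cauchy point, and that starts at the previous iterate or at points with the same limit. Exact second-order steps, taken with minimum norm when they are not unique, then give finite termination. Two examples show that convergence of the iterates cannot be replaced by a second-order condition at a limit point, and that the choice of second-order step matters.

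**Key words.** quadratic programming, augmented Lagrangian, filter methods, Cauchy point, active-set identification, finite termination

**AMS subject classifications.** 65K05, 90C20, 90C26

## 1. Introduction

Large quadratic programs (QPs) call for methods that can add and drop many bounds at once. The algorithm QPFIL of Friedlander and Leyffer [10] does this in two phases. Gradient projection on an augmented Lagrangian guesses the active set, and a linear system then gives the stationary point that corresponds to the guess. A filter decides which iterates are kept.

The main convergence theorem for QPFIL [10, Theorem 3.7] states that if the first-order iterates have a single limit point, then it is a Karush–Kuhn–Tucker (KKT) point. Its finite counterpart [10, Theorem 4.2 and Corollary 4.3] states that a run converging to a strictly complementary local minimizer identifies the active set and stops. The proof of the first result uses four lemmas, including two on least-squares multiplier estimates. The proof of the second sorts the breakpoints of the projected-gradient path and estimates slope and curvature on each segment.

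We replace these arguments with three observations.

1. Approximate complementarity bounds the multipliers from below in the direction of the limiting constraint residual. If that residual were nonzero, the multiplier update would violate the bound. The same inequality gives stationarity.
2. The slope at the Cauchy point cannot be negative. This one fact forces every variable with a positive limiting multiplier onto its bound.
3. The second phase never frees a variable. A variable that is positive in the limit therefore cannot be fixed by the first phase at a late iteration.

Apart from linear programming duality, the proofs use no outside result.

Theorem 3.2 proves [10, Theorem 3.7] with no added hypothesis. For the finite results we must make precise two points that are implicit in [10].

- *The gradient-projection step.* We use the usual definition, in which bounds active at the Cauchy point stay active. The proof in [10] treats one such step from the current iterate and takes the Cauchy point's active set to be that of the algorithm. Theorem 4.3 covers this case. It also covers several steps, provided that the starting point of the last one converges to the solution. We do not claim identification for a solver that is known only to match the Cauchy point's function value.
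- *The second-order step.* If the linear system is singular, we use its solution of minimum norm. With arbitrary solutions, finite termination is false (Example 5.2).

We do not reprove the variant [10, Theorem 3.8], which assumes a second-order condition in place of a single limit point. It does not hold as stated (Example 5.1).

### 1.1. The quadratic program

The problem is

$$
\text{(GQP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Ax=b,\quad x\ge0,
$$

with $H$ symmetric and $A\in\mathbb R^{m\times n}$. As in [10], (GQP) is assumed to be feasible throughout.

*Notation.* Norms are Euclidean or spectral, and $\min$ and $\max$ act componentwise. We write

$$
\mathcal L_\rho(x,y)=f(x)-y^T(Ax-b)+\tfrac12\rho\|Ax-b\|^2,\qquad z(x,y)=\nabla f(x)-A^Ty,
$$

so that $\nabla_x\mathcal L_\rho(x,y)=z(x,y)+\rho A^T(Ax-b)$. The two optimality errors are

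$$
\omega(x,y)=\|\min\{x,z(x,y)\}\|,\qquad \eta(x)=\|Ax-b\|.
$$

**Definition 1.1** (KKT conditions). *A pair $(x^*,y^*)$ is a KKT pair, and $x^*$ is a KKT point, if $\omega(x^*,y^*)=\eta(x^*)=0$. The pair is strictly complementary if $z^*:=z(x^*,y^*)$ satisfies $z_i^*>0$ whenever $x_i^*=0$.*

For $x\ge0$, let $\mathcal A(x)=\{i: x_i=0\}$. The set $\mathcal A(x^*)$ and its complement are denoted by $\mathcal A^*$ and $\mathcal I^*$, and $A_*$ consists of the columns of $A$ indexed by $\mathcal I^*$. For a KKT pair, $\mathcal A^+:=\{i:z^*_i>0\}$ is contained in $\mathcal A^*$, with equality exactly under strict complementarity.

### 1.2. Related work

Filters were introduced by Fletcher and Leyffer [9]. Our Lemma 3.1 is a case of the standard lemma on sloping filters [6, Lemma 1], and we include its proof for completeness. Leyffer and Vanaret [11] develop an augmented Lagrangian filter method for nonlinear programs. We know of no proof of the results for QPFIL other than those in [10].

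Two ideas behind Theorem 3.2 are familiar. The drift of the multipliers along a persistent constraint residual is studied for convex QPs by Chiche and Gilbert [5]. The passage from approximate to exact KKT conditions, which needs no rank condition for linear constraints, belongs to the theory of sequential optimality conditions [1].

Finite identification by gradient projection goes back to Bertsekas [2]. Conn, Gould, and Toint [7] treat methods based on the Cauchy point, and Burke and Moré [3, 4] give a general theory that includes degenerate problems. The closest short argument is that of Nutini, Schmidt, and Hare [14], for strongly convex problems and a fixed steplength. Lemma 4.2 plays the same role when the steplength comes from a search along the projected path of an indefinite quadratic. Its comparison of a component with an optimality residual is in the spirit of Facchinei, Fischer, and Kanzow [8].

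Termination by projection onto the affine hull of an identified face is due, for linear programs, to Ye [16] and Mehrotra and Ye [12]. We use that idea in Corollary 4.4. Xiao, Zhang, and Zhong [15] give a recent identify-and-solve analysis for complementarity-constrained least squares.

## 2. The augmented Lagrangian filter algorithm

This section records the features of [10, Algorithms 2 and 3] that the proofs use.

### 2.1. The filter

Fix $\beta,\gamma\in(0,1)$. A filter is a list of pairs $(\omega',\eta')$. A point with errors $(\omega,\eta)$ is *acceptable* if

$$
\omega\le\beta\omega'\quad\text{or}\quad\eta\le\beta\eta'-\gamma\omega
$$

for every pair in the list. A point with $\omega=0$ is thus always acceptable. The initial list contains a pair $(U,0)$ with $U>0$, which excludes points with $\omega>U$.

Every iterate $(x^k,y^k)$ is acceptable, and its errors $(\omega^k,\eta^k)$ join the list if $\omega^k>0$. A pair is discarded only in favor of one that is no larger in either coordinate, and the new pair imposes a test at least as strict. Hence

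$$
\omega^k\le\beta\omega^\ell\quad\text{or}\quad\eta^k\le\beta\eta^\ell-\gamma\omega^k
\qquad\text{whenever } 1\le\ell<k \text{ and } \omega^\ell>0. \tag{2.1}
$$

### 2.2. The two phases

The first phase of iteration $k$ approximately minimizes

$$
\phi_k(x):=\mathcal L_{\rho^k}(x,y^{k-1})
$$

over $x\ge0$. It returns an acceptable pair $\tilde v^k=(\tilde x^k,\tilde y^k)$ with

$$
\tilde y^k=y^{k-1}-\rho^k(A\tilde x^k-b). \tag{2.2}
$$

The penalty parameter starts at $\rho^0>0$ and never decreases. Each increase sets it to a number that depends only on an active set, so $\rho^k$ is eventually constant. The theorems in question concern runs in which every first phase returns, and so do ours.

Let $\mathcal A^k=\mathcal A(\tilde x^k)$, with complement $\mathcal I^k$. Let $H_k$ and $A_k$ be the principal submatrix of $H$ and the columns of $A$ indexed by $\mathcal I^k$. The second phase sets $\Delta x_{\mathcal A^k}=0$ and solves

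$$
\begin{pmatrix}-H_k&A_k^T\\A_k&0\end{pmatrix}
\begin{pmatrix}\Delta x_{\mathcal I^k}\\ \Delta y\end{pmatrix}
=\begin{pmatrix}z(\tilde x^k,\tilde y^k)_{\mathcal I^k}\\ b-A\tilde x^k\end{pmatrix}. \tag{2.3}
$$

These conditions say precisely that $\hat v^k:=\tilde v^k+(\Delta x,\Delta y)$ lies in the affine set

$$
E^k:=\{(x,y):\ x_{\mathcal A^k}=0,\ \ z(x,y)_{\mathcal I^k}=0,\ \ Ax=b\}.
$$

The solution of minimum norm makes $\hat v^k$ the orthogonal projection of $\tilde v^k$ onto $E^k$.

### 2.3. Algorithm statement

**Algorithm 1** (QPFIL). Given $x^0\ge0$ and $y^0$, repeat the following for $k=1,2,\dots$.

1. Compute $\tilde v^k$ by the first phase.
2. Solve (2.3).
3. Backtracking from $\alpha=1$ to a fixed $\alpha_{\min}>0$, let $v^k=(x^k,y^k)$ be the first acceptable point of the form $(\max\{\tilde x^k+\alpha\Delta x,0\},\ \tilde y^k+\alpha\Delta y)$. If there is none, or if (2.3) has no solution, set $v^k=\tilde v^k$.
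4. Stop if $v^k$ is a KKT pair. Otherwise, update the filter.

The *first-order algorithm* omits steps 2 and 3 and always sets $v^k=\tilde v^k$. The proofs also apply if step 3 rejects trial points with negative components instead of projecting them.

## 3. Global convergence

The filter enters the analysis of this section only through the following lemma.

**Lemma 3.1.** *In an infinite run with $\{x^k\}$ bounded, $\omega^k\to0$.*

*Proof.* Suppose not, and fix $\ell\ge1$ with $\omega^\ell>0$. By (2.1), $\omega^k\le\max\{\omega^\ell,\eta^\ell/\gamma\}$ for $k>\ell$. Hence some subsequence of $\{(\omega^k,\eta^k)\}$ converges to a pair $(\bar\omega,\bar\eta)$ with $\bar\omega>0$. Apply (2.1) to consecutive terms of this subsequence and pass to the limit. We get $\bar\omega\le\beta\bar\omega$ or $\bar\eta\le\beta\bar\eta-\gamma\bar\omega$, and both are impossible. ∎

In [10] the iterates are assumed to lie in a compact set, so having a single limit point is the same as converging.

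**Theorem 3.2** (global convergence with a single limit point). *Suppose that (GQP) is feasible and that the first-order algorithm generates an infinite sequence with $x^k\to x^*$. Then there is a $y^*$ such that $(x^*,y^*)$ is a KKT pair. If $A_*$ has full row rank, then $y^k\to y^*$, and $y^*$ is the unique minimizer of $\|\nabla f(x^*)_{\mathcal I^*}-A_*^Ty\|$.*

The rank condition is also needed in [10], where it is what defines the least-squares multiplier $y^*$.

*Proof.* Let $z^k=z(x^k,y^k)$ and $r=Ax^*-b$. By Lemma 3.1, $\min\{x^k,z^k\}\to0$. Thus $z^k_i\to0$ for $i\in\mathcal I^*$, and $\liminf z_i^k\ge0$ for $i\in\mathcal A^*$. It follows that $\liminf\,(z^k)^T(x-x^*)\ge0$ for every $x\ge0$. If $x$ is feasible, then $A(x-x^*)=-r$, and this inequality reads

$$
\nabla f(x^*)^T(x-x^*)+\liminf_{k\to\infty}\,r^Ty^k\ \ge\ 0. \tag{3.1}
$$

If $r\ne0$, then (2.2) gives, for all large $k$,

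$$
r^Ty^k-r^Ty^{k-1}=-\rho^k\,r^T(Ax^k-b)\le-\tfrac12\rho^0\|r\|^2 .
$$

Then $r^Ty^k\to-\infty$, which contradicts (3.1). Hence $r=0$, and (3.1) says that $x^*$ minimizes the linear function $\nabla f(x^*)^Tx$ over the feasible set. By linear programming duality, there is a $y^*$ such that $z^*=\nabla f(x^*)-A^Ty^*\ge0$ and $(x^*)^Tz^*=0$. So $(x^*,y^*)$ is a KKT pair.

Finally, $z^*_{\mathcal I^*}=0$. This shows that $y^*$ has zero least-squares residual, and that

$$
A_*^T(y^k-y^*)=[H(x^k-x^*)-z^k]_{\mathcal I^*}\to0 .
$$

The remaining claims follow when $A_*^T$ is injective. ∎

## 4. Finite identification and termination

We now turn to the full algorithm. The following is the gradient-projection step of [13, section 16.6], the reference given for it in [10].

**Definition 4.1** (gradient-projection step). *Let $\phi$ be quadratic, $u\ge0$, and $g=\nabla\phi(u)$. Put $u(t)=\max\{u-tg,0\}$. The Cauchy point is $u^c=u(t_c)$, where $t_c$ is the first local minimizer of $\phi(u(t))$ on $t\ge0$. A gradient-projection step from $u$ moves to any $u^+\ge0$ with $\phi(u^+)\le\phi(u^c)$ and $\mathcal A(u^c)\subseteq\mathcal A(u^+)$.*

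The decrease condition alone would not control the active set. Unless $u^c$ minimizes $\phi$ over $x\ge0$, some strictly positive point has a smaller value.

**Lemma 4.2.** *In Definition 4.1, let $Q=\nabla^2\phi$ and $\delta=\|\min\{u,g\}\|$. If $g_i>\max\{1,\|Q\|\}\,\delta$, then $u_i^c=0$.*

*Proof.* Suppose that $u_i^c>0$. Because $g_i>\delta\ge|\min\{u_i,g_i\}|$, we have $u_i<g_i$, and so $t_c<1$. Each $|u_j(t)-u_j|$ is nondecreasing in $t$, and $u-u(1)=\min\{u,g\}$. Therefore $\|u^c-u\|\le\delta$.

Let $p$ be the right derivative of $u(t)$ at $t_c$. Each $p_j$ is $-g_j$ or $0$, and $p_i=-g_i$. Thus $g^Tp=-\|p\|^2$ and $\|p\|\ge g_i>\|Q\|\delta$. The right derivative of $\phi(u(t))$ at $t_c$ is then

$$
\big(g+Q(u^c-u)\big)^Tp\ \le\ -\|p\|\big(\|p\|-\|Q\|\delta\big)\ <\ 0,
$$

which is impossible at a local minimizer. ∎

**Theorem 4.3** (finite identification). *Suppose that Algorithm 1 generates an infinite sequence that converges to a KKT pair $(x^*,y^*)$. Suppose also that, for all large $k$, $\tilde x^k$ is obtained by a gradient-projection step for $\phi_k$ from $u^k=x^{k-1}$, or more generally from points $u^k\ge0$ with $u^k\to x^*$. Then the Cauchy point $u^{k,c}$ of that step satisfies*

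$$
\mathcal A^+\subseteq\mathcal A(u^{k,c})\subseteq\mathcal A^k\subseteq\mathcal A^*\qquad\text{for all large }k. \tag{4.1}
$$

*Under strict complementarity, all four sets are equal.*

*Proof.* Since $\rho^k$ is eventually constant, so is $\nabla^2\phi_k$, and

$$
g^k:=\nabla\phi_k(u^k)=z(u^k,y^{k-1})+\rho^kA^T(Au^k-b)\to z^* .
$$

Hence $\min\{u^k,g^k\}\to0$, and Lemma 4.2 gives the first inclusion. The second is part of Definition 4.1. For the third, $\Delta x_{\mathcal A^k}=0$ gives $\mathcal A^k\subseteq\mathcal A(x^k)$, and $x^k\to x^*$ gives $\mathcal A(x^k)\subseteq\mathcal A^*$ for large $k$. ∎

The hypothesis in [10] that $x^*$ is a local minimizer was not needed.

**Corollary 4.4** (finite termination). *Suppose that (2.3) is solved exactly whenever it has a solution. No infinite run satisfies the hypotheses of Theorem 4.3 together with either of the following conditions:*

(a) *$(x^*,y^*)$ is strictly complementary, and the solution of (2.3) of minimum norm is used;*

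(b) *the matrix in (2.3) is nonsingular for infinitely many $k$.*

*In this sense the algorithm stops at a KKT pair after finitely many iterations.*

*Proof.* Consider such a run, and let $v^*=(x^*,y^*)$. It suffices to find one $k$ for which $\hat v^k$ is a KKT pair. That point is tried first in step 3 and is acceptable, so the run would stop there.

By (4.1), $v^*\in E^k$ for all large $k$. In case (b), we therefore have $E^k=\{v^*\}$, and hence $\hat v^k=v^*$, for some $k$.

In case (a), $\mathcal A^k=\mathcal A^*$ for large $k$, so $E^k$ is a fixed affine set. Let $P$ be the orthogonal projection onto it, so that $\hat v^k=P\tilde v^k$. For large $k$, the maximum in step 3 has no effect on $x^k$, because the components in $\mathcal A^*$ are already zero and those in $\mathcal I^*$ end up positive. Thus $v^k$ lies on the segment from $\tilde v^k$ to $P\tilde v^k$, and

$$
\hat v^k=Pv^k\to Pv^*=v^* .
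$$

It follows that, for large $k$, the point $\hat v^k$ satisfies $x_{\mathcal I^*}>0$ and $z_{\mathcal A^*}>0$. It also satisfies the equations that define $E^k$, so it is a KKT pair. ∎

This completes the proofs of the main results. We add a sufficient condition for $u^k\to x^*$ when the first phase takes any number of steps. It is the convexity on the optimal face that the penalty update of [10] aims to create.

**Proposition 4.5** (several inner steps). *Suppose that Algorithm 1 generates an infinite sequence that converges to a strictly complementary KKT pair $(x^*,y^*)$. Let $Q=H+\rho A^TA$, where $\rho$ is the final penalty parameter, and assume that $d^TQd>0$ for all $d\neq0$ with $d_{\mathcal A^*}=0$. If, for all large $k$, the first phase consists of one or more gradient-projection steps for $\phi_k$ beginning at $x^{k-1}$, then the starting point $u^k$ of the last step converges to $x^*$.*

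*Proof.* Let $S_k=\{x\ge0:\ x_{\mathcal A^*}=0,\ \phi_k(x)\le\phi_k(x^{k-1})\}$. For large $k$, $x\in S_k$, and $d=x-x^*$, we have $(z^*)^Td=0$, and so

$$
\tfrac12d^TQd-(y^{k-1}-y^*)^TAd=\phi_k(x)-\phi_k(x^*)\le\phi_k(x^{k-1})-\phi_k(x^*).
$$

The right-hand side tends to zero and $y^{k-1}\to y^*$. Hence the points of $S_k$ tend to $x^*$ uniformly. For large $k$, Lemma 4.2 therefore applies to every $i\in\mathcal A^*$ at every point of $S_k\cup\{x^{k-1}\}$, and a step from any such point ends in $S_k$. By induction, $u^k\in S_k\cup\{x^{k-1}\}$. ∎

## 5. Examples

**Example 5.1** (the first-order algorithm can cycle). Consider

$$
\text{minimize}\quad -x_1-x_2+3x_1x_2\quad\text{subject to}\quad x_1-x_2=0,\quad x\ge0 .
$$

The Hessian is positive definite on the null space of $A$, and the only KKT point is $(\tfrac13,\tfrac13)$. With $\rho=2$,

$$
\mathcal L_2(x,y)=x_1^2+x_1x_2+x_2^2-(1+y)x_1-(1-y)x_2
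$$

is strictly convex in $x$. Start from $x^0=(0,1)$ and $y^0=1$, and solve each subproblem exactly. For $y=1$, the minimizer is $(1,0)$, and (2.2) gives the new multiplier $-1$. For $y=-1$, the minimizer is $(0,1)$, and the new multiplier is $1$.

Both pairs have $\omega=0$ and are therefore acceptable. At both, $A_k=\pm1$ has full rank and $H_k=0$. The inner loop of [10] thus neither enters restoration nor raises $\rho$, since its penalty threshold $2\max\{0,-\lambda_{\min}(H_k)\}/\sigma_{\min}(A_k)^2$ is zero.

The iterates alternate forever between two infeasible points, each of which satisfies the second-order condition [10, (3.9)]. This contradicts the conclusion of [10, Theorem 3.8] that such a limit point is a KKT point. It also shows that convergence cannot be weakened to boundedness in Theorem 3.2.

**Example 5.2** (a singular system needs a selection rule). Consider

$$
\text{minimize}\quad \tfrac12x_1^2+\tfrac12(x_2+x_3-2)^2\quad\text{subject to}\quad x_1=1,\quad x\ge0,
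$$

with $\rho=1$, $x^0=(0,1,1)$, and $y^0=0$. As long as every linesearch fails, the Cauchy point solves the subproblem exactly, and

$$
\tilde x^k=(1-2^{-k},1,1),\qquad \tilde y^k=1-2^{-k},\qquad \omega(\tilde x^k,\tilde y^k)=0 .
$$

For every $M$, the step $\Delta x=(2^{-k},M,-M)$, $\Delta y=2^{-k}$ solves (2.3) exactly. If $\alpha_{\min}M>U+1$, then each trial point has $\omega\ge\alpha M-1>U$, so every linesearch does fail. The run converges to a strictly complementary global minimizer and never stops. The step of minimum norm, $M=0$, would stop it at once.

## 6. Discussion and conclusions

The convergence theory for QPFIL needs little of the algorithm's structure. Stationarity of the limit follows from $\omega^k\to0$, the multiplier update, and a positive lower bound on the penalty parameter. Identification follows from the slope at the Cauchy point, a bounded penalty parameter, and the fact that the second phase keeps fixed variables fixed. Neither argument uses the formula for the penalty threshold or a second-order condition. When the linear systems are nonsingular, finite termination does not require strict complementarity either.

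Like the theorems they reprove, these results assume that the iterates converge. Example 5.1 shows that the filter and the penalty rule do not ensure this for the first-order algorithm, even when the objective is strictly convex on the feasible set. We leave open whether a penalty rule that also reacts to stalled feasibility can remove the assumption while keeping the penalty parameter bounded.
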